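\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Trading LoRA Modules for Model Switches in Federated Fine-Tuning over Heterogeneous Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In switching-based federated fine-tuning, a base station trains $N$ low-rank adaptation (LoRA) modules over unreliable uplinks, devices move between the modules, and the modules are ensembled at the end. We ask how many switches are needed, and whether additional modules can take their place. Consider strongly convex risks whose gradients have $r$ bounded derivatives, $T$ rounds, fewer than $S$ switches, and at most $q$ negative ensemble weights. In every network where no fixed subscription is unbiased, the best worst-case excess risk of a schedule planned in advance is
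\[
\Theta\big(T^{-1}+S^{-2\min\{r,\,2N,\,4q+2\}}\big).
\]
For smooth risks, an ensemble with nonnegative weights therefore needs order $T^{1/4}$ switches to reach the rate $1/T$, whatever its size, while a signed ensemble needs order $T^{1/(4N)}$. First, we prove the lower bound for arbitrary schedules and varying step sizes. It extends to online policies up to one logarithm, and the exponents for smooth risks are already optimal for quadratic risks. Second, we attain the bound with a scheme that does not know the risks. Finally, the gain is illustrated in closed form.
\end{abstract}

\section{Introduction}
Low-rank adaptation (LoRA) \cite{lora} makes the trainable part of a foundation model small enough to exchange over wireless links. These links lose packets, and the base station usually averages the gradients that arrive \cite{chen}. Devices with good channels are then over-represented. When bandwidth limits the number of simultaneous uploads, some devices are not represented at all. In both cases, a module trained by a fixed set of devices follows the wrong objective.

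Wang et al.\ \cite{source} proposed a framework in which the base station keeps $N$ LoRA modules, the devices switch their subscriptions among them, and inference uses a uniform ensemble. In their experiments, reconsidering the subscriptions in every round beats choosing them once. Since each switch requires signaling, it is natural to ask what lies between these extremes. \emph{How many switches are needed, and can more modules substitute for them?} The answer turns out to depend on the ensemble weights, which \cite{source} takes to be uniform for simplicity.

The closest results concern cyclic training. In \cite{eichner}, block-cyclic sampling is shown to slow down stochastic gradient descent (SGD). In \cite{cho}, the error caused by cyclic participation is bounded by the inverse square of the number of cycles, up to logarithms. In \cite{li}, this order is proved tight for sequential training with random client orders and a constant step size. In \cite{rajput,cha}, lower bounds are given for arbitrary permutations at a constant step size, and \cite{rajput} introduces order reversal. In \cite{shaw}, reversal with momentum gives a mean squared error of fourth order in the step size. In \cite{mangold,emman}, two runs are combined by Richardson extrapolation to reduce their bias. These ideas come from numerical analysis, where symmetric splitting has order two \cite{strang}, extrapolation of $N$ such splittings has order $2N$ \cite{chin}, and positive combinations of forward splittings cannot exceed order two \cite{sheng}.

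These works do not say whether a better schedule could extract more from $N$ separately trained models, or what a limited number of negative weights can achieve. We settle both points for the update rule of \cite{source}. Reversal and extrapolation are borrowed from the works above. The main new result is that no other use of the switches and modules has a better exponent.
\begin{itemize}
\item \textit{First}, we prove a lower bound in which smoothness, the number of modules and the number of negative weights each cap the exponent. It holds for every horizon, and for policies that know the risks.
\item \textit{Second}, we design a switching and ensemble scheme that matches the bound with no logarithmic loss.
\item \textit{Finally}, we evaluate the law for the four modules used in \cite{source} and solve a two-device example.
\end{itemize}

\section{System Model of Fine-Tuning with Limited Switching}
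A gNodeB (gNB) serves $K$ user equipments (UEs). UE $k$ has data volume $D_k>0$ and weight $\rho_k=D_k/\sum_jD_j$. Its risk is $F_k(\w)$ when the module $\w\in\R^d$ is added to the foundation model. As in \cite{source}, a module is treated as a vector. The global risk is $F=\sum_k\rho_kF_k$, with minimizer $\w^*$.

Let $\beta_{n,k}^t\in\{0,1\}$ indicate that UE $k$ subscribes to module $n$ in round $t$. The \emph{cohort} $G_n^t=\{k:\beta_{n,k}^t=1\}$ is either empty or belongs to a given family $\mathcal G$ of nonempty sets that contains all singletons. This family can express a bandwidth limit. Power and bandwidth per upload are fixed, and the decoding indicators $\gamma_{n,k}^t$ are independent Bernoulli variables with means $\lambda_k\in(0,1]$. Starting from $\w_n^0=0$, the gNB applies the rule of \cite{source} for $t=0,\dots,T-1$:
\begin{equation}\label{eq:update}
\w_n^{t+1}=\w_n^t-\eta_n^t\sum_{k}a_{n,k}^t\,\mathbf g_{n,k}^t,\qquad
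a_{n,k}^t=\frac{D_k\beta_{n,k}^t\gamma_{n,k}^t}{\sum_jD_j\beta_{n,j}^t\gamma_{n,j}^t}.
\end{equation}
Here $0/0=0$, $\mathbf g_{n,k}^t$ is a stochastic gradient of $F_k$ at $\w_n^t$, and $0\le\eta_n^t\le1/\epsilon$, where $\epsilon$ is the smoothness constant below.

A cohort $G$ delivers at least one gradient with probability $p(G)=1-\prod_{k\in G}(1-\lambda_k)$. Let $\pi_k(G)$ be the mean of $a_{n,k}^t$ conditional on this event. Then $\pi(G)$ is a probability vector, and the mean update is $-\eta\,p(G)\nabla F_G$, where $F_G=\sum_k\pi_k(G)F_k$. We call the network \emph{biased} if
\begin{equation}\label{eq:biased}
\pi(G)\ne\rho\quad\text{for all }G\in\mathcal G .
\end{equation}
This holds whenever the $K$ UEs cannot all share one module. It also holds for equal data volumes and unequal links, because the full cohort then satisfies
\[
p(G)\,\big(\pi_k(G)-\pi_l(G)\big)=(\lambda_k-\lambda_l)\,\E\Big[\big(1+\textstyle\sum_{j\ne k,l}\gamma_j\big)^{-1}\Big].
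\]
If \eqref{eq:biased} fails, one fixed cohort runs unbiased SGD and no switching is needed.

A policy has \emph{$S$ stages} if the rounds split into at most $S$ intervals on each of which all subscriptions are constant. One-shot subscription is the case $S=1$. After training, the gNB merges the modules into
\begin{equation}\label{eq:merge}
\hat\w=\sum_{n=1}^Nc_n\w_n^T,\qquad \sum_nc_n=1,\qquad \#\{n:c_n<0\}\le q,\qquad \sum_n|c_n|\le B,
\end{equation}
where $B>1$ is any constant. A negative weight subtracts a module, as in task arithmetic \cite{ilharco}. The excess risk is $\mathcal E=\E F(\hat\w)-F(\w^*)$.

A \emph{planned} policy fixes its subscriptions, step sizes and weights in advance. An \emph{online} policy chooses the subscriptions and step sizes of round $t$ from everything observed before round $t$, and chooses the weights after training. It must respect the constraints on every sample path.\footnote{The lower bounds allow any number of subscriptions per UE, so they remain valid under the subscription and participation constraints of \cite{source}. Our scheme uses one subscription per UE and one active module per round. We do not impose energy or minimum participation requirements on it.}

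\section{Risk Performance Analysis}
Fix $0<\xi<\epsilon$, constants $L,\sigma>0$ and an integer $r\ge1$. A \emph{task} consists of risks and stochastic gradients, in any dimension $d$, with the following properties.

\begin{assumption}\label{as1}
$\xi I\preceq\nabla^2F_k\preceq\epsilon I$ everywhere, and $\|\nabla F_k(0)\|\le L$.
\end{assumption}
\begin{assumption}\label{as2}
$F_k\in C^{r+1}$, and $\|\nabla^jF_k\|\le L$ in operator norm for $3\le j\le r+1$.
\end{assumption}
\begin{assumption}\label{as3}
Given the past, $\mathbf g_{n,k}^t$ has mean $\nabla F_k(\w_n^t)$, has variance at most $\sigma^2$, and is independent of the decoding indicators of round $t$.
\end{assumption}

The Hessian condition of \cite{source} corresponds to $r=1$. The constant $C$ and the constants in $\lesssim,\gtrsim,\asymp$ may depend on the network and on $N,q,B,r,\xi,\epsilon,L,\sigma$. They never depend on $S$, $T$ or $d$. Put
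\begin{equation}\label{eq:alpha}
m=\min\{N,\,2q+1\},\qquad \alpha=\min\{r,\,2m\}.
\end{equation}

\begin{theorem}\label{th:lower}
In a biased network, for all $S,T\ge1$ there is a task on which every policy with $S$ stages, even one that knows the task, satisfies
\begin{align}
\mathcal E&\gtrsim T^{-1}+S^{-2\alpha}&&\text{if it is planned,}\label{eq:planned}\\
\mathcal E&\gtrsim T^{-1}+S^{-2\alpha}/\ln(2T)&&\text{if it is online.}\label{eq:online}
\end{align}
If $r\ge2m$, the constraint $\sum_n|c_n|\le B$ can be dropped. For \eqref{eq:planned}, dimension $d\le m+2$ suffices.
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

The mechanism is geometric. With $S$ stages, each module oscillates around the optimum with amplitude at least of order $1/S$. A nonlinear term turns this oscillation into a displacement of order at least $S^{-2}$, which has the same sign for every schedule. We build risks for which this displacement runs along a moment curve. No permitted combination of $N$ points on that curve comes closer to the optimum than order $(S^{-2})^m$.

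The next theorem shows that the exponent $2m$ is not a peculiarity of nonlinear gradients.

\begin{theorem}\label{th:quad}
Let the network be biased, and let $\epsilon>2m\xi$ and $\nu>0$. For all $S,T\ge1$ there is a task with quadratic risks on which \eqref{eq:planned} and \eqref{eq:online} hold with $\alpha$ replaced by $2m+\nu$. The constants may also depend on $\nu$.
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

The logarithm in \eqref{eq:online} cannot be deleted in general. Suppose that the full cohort is admissible, so that $\Pi=\prod_k\lambda_k<1$ by \eqref{eq:biased}, and keep all UEs on one module. Call a round complete if all $K$ gradients arrive. Use the step size $2/(\xi j+2\epsilon)$ when the current run of complete rounds has length $j$, and set it to zero for good once a run reaches length $\ell=\lfloor\ln T/(2\ln(1/\Pi))\rfloor$. For large $T$, such a run fails to occur with probability at most $(1-T^{-1/2})^{\lfloor T/\ell\rfloor}$. Conditional on the channel, the iterates have bounded second moments, and the final run consists of $\ell$ steps of ordinary SGD on $F$. Hence $\mathcal E\lesssim1/\ln T$ with $S=1$.

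\section{Joint Design of Model Switching and Ensemble Weights}
The scheme trains $N_0=\lceil\alpha/2\rceil\le m$ modules one after another, each with its own switching frequency. We first expand the bias of one module and then choose weights that cancel the expansion.

\subsection{Palindromic Switching with Decaying Step Sizes}
Choose cohorts $G_1,\dots,G_J\in\mathcal G$ and shares $\omega_j>0$ with $\sum_j\omega_j\pi(G_j)=\rho$. The singletons with $\omega_k=\rho_k$ always qualify. Cut $[0,1]$ into $2J$ \emph{segments} of lengths $\omega_1/2,\dots,\omega_J/2,\omega_J/2,\dots,\omega_1/2$, and assign to them the cohorts $G_1,\dots,G_J,G_J,\dots,G_1$. Let $G(\theta)$ be the periodic extension of this assignment. It is even almost everywhere, and $\int_0^1F_{G(\theta)}\,d\theta=F$. With $\Lambda=(\alpha+1)/\xi$, define the mean trajectory by
\begin{equation}\label{eq:flow}
X'(\theta)=-\frac{\Lambda}{\theta}\nabla F_{G(\theta)}(X(\theta)),\qquad X(1)=0 .
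\end{equation}
Assumption \ref{as1} gives $\|X\|\le L/\xi$.

\begin{lemma}\label{lem:expand}
There are vectors $E_j$ with $\|E_j\|\le C$ such that, for every integer $M\ge1$,
\begin{equation}\label{eq:expand}
\Big\|X(M)-\w^*-\sum_{1\le i<\alpha/2}E_{2i}M^{-2i}\Big\|\le CM^{-\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Following the two-scale method of averaging theory, we seek an approximate solution $Y(\theta)=\w^*+\sum_{j=1}^{\alpha}U_j(\theta)\theta^{-j}$ with bounded $1$-periodic $U_j$. Taylor's theorem gives
\[
\nabla F_{G(\theta)}(Y(\theta))=\sum_{j=0}^{\alpha-1}P_j(\theta)\theta^{-j}+O(\theta^{-\alpha}),
\]
where $P_0=\nabla F_{G(\theta)}(\w^*)$ and, for $j\ge1$,
\[
P_j=\sum_{i=1}^j\frac1{i!}\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}\nabla^{i+1}F_{G(\theta)}(\w^*)[U_{j_1},\dots,U_{j_i}].
\]
Put $U_0=0$. Then $Y$ satisfies the differential equation in \eqref{eq:flow} up to a residual $O(\theta^{-\alpha-1})$, provided that
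\begin{equation}\label{eq:rec}
U_{j+1}'=jU_j-\Lambda P_j,\qquad 0\le j<\alpha .
\end{equation}

We construct the $U_j$ inductively so that $U_j(-\theta)=(-1)^jU_j(\theta)$ and each right side of \eqref{eq:rec} has mean zero. For $j=0$ this holds because $\nabla F(\w^*)=0$. For $j\ge1$, let
\[
\tilde U_j(\theta)=\int_0^\theta\big((j-1)U_{j-1}-\Lambda P_{j-1}\big),\qquad U_j=\tilde U_j+E_j .
\]
The integrand has mean zero and parity $(-1)^{j-1}$. So $\tilde U_j$ is periodic, vanishes at the integers, and has parity $(-1)^j$. Take $E_\alpha=0$. For $j<\alpha$, let $\tilde P_j$ denote $P_j$ with $\tilde U_j$ in place of $U_j$. The mean-zero requirement reads
\[
\big(\Lambda\nabla^2F(\w^*)-jI\big)E_j=\int_0^1\big(j\tilde U_j-\Lambda\tilde P_j\big).
\]
The matrix on the left is at least $I$, so $E_j$ exists and is bounded. For odd $j$ the integrand is odd and periodic, so $E_j=0$. Thus $U_j$ has the required parity, which completes the induction.

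By strong convexity, $\|X-Y\|'\le-(\alpha+1)\theta^{-1}\|X-Y\|+C\theta^{-\alpha-1}$ almost everywhere. Multiplying by $\theta^{\alpha+1}$ and integrating gives $\|X-Y\|\le C\theta^{-\alpha}$. Since $U_j(M)=E_j$, this proves \eqref{eq:expand}.
\end{proof}

\subsection{Ensemble Weights by Extrapolation}
For an integer $Q\ge2$, module $n\le N_0$ follows \eqref{eq:flow} up to $\theta=M_n=Q^{n-1}M$. It receives the Richardson weight
\begin{equation}\label{eq:weights}
c_n=\prod_{j\le N_0,\ j\ne n}\big(1-Q^{2(j-n)}\big)^{-1},
\end{equation}
and the other modules receive weight zero. These are the Lagrange weights for extrapolating from the nodes $M_n^{-2}$ to zero. Hence
\begin{equation}\label{eq:cancel}
\sum_nc_n=1,\qquad\sum_nc_nM_n^{-2i}=0\quad(1\le i<N_0).
\end{equation}
The sign of $c_n$ is $(-1)^{N_0-n}$, so $\lfloor N_0/2\rfloor\le q$ weights are negative. Moreover, $\sum_n|c_n|\to1$ as $Q\to\infty$. We fix $Q$ so that \eqref{eq:merge} holds. Algorithm \ref{alg} gives the full scheme.

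\begin{algorithm}[ht]
\caption{Palindromic switching with an extrapolated ensemble}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $M=\lfloor\min\{S,\sqrt T\}/(2JN_0Q^{N_0})\rfloor$. If $M=0$ or $T$ is below a constant $T_0$, stay idle and return $0$.
\FOR{$n=1,\dots,N_0$}
\STATE Cut each segment of $[1,M_n]$ into $I_n=\lfloor T/(2JN_0M_n)\rfloor$ equal parts.
\STATE For each part $[\theta_t,\theta_{t+1}]$ in order, subscribe its cohort $G$ to module $n$, and run one round of \eqref{eq:update} with step size $\Lambda\ln(\theta_{t+1}/\theta_t)/p(G)$.
\ENDFOR
\STATE \textbf{Return:} $\hat\w$ with the weights \eqref{eq:weights}, after idling for any remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For a large enough constant $T_0$, Algorithm \ref{alg} is a planned policy with $S$ stages, and $\mathcal E\lesssim T^{-1}+S^{-2\alpha}$ on every task. Consequently, in a biased network,
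\begin{equation}\label{eq:law}
\inf_{\text{planned policies}}\ \sup_{\text{tasks}}\ \mathcal E\ \asymp\ T^{-1}+S^{-2\min\{r,\,2N,\,4q+2\}} .
\end{equation}
\end{theorem}
\begin{proof}
If the algorithm stays idle, then $S$ or $T$ is bounded, and $\mathcal E\le L^2/(2\xi)$ suffices. Otherwise it uses at most $T$ rounds and at most $1+\sum_n2J(M_n-1)\le S$ stages. Also $1/I_n\lesssim M_n/T\lesssim T^{-1/2}$, so the step sizes are at most $1/\epsilon$ once $T_0$ is large.

Fix a module, and put $h_t=\Lambda\ln(\theta_{t+1}/\theta_t)$ and $e_t=\w_n^t-X(\theta_t)$. The update is $-h_t(\nabla F_G(\w_n^t)+\zeta_t)$, where $\zeta_t$ has conditional mean zero and conditional second moment at most $C(1+\|e_t\|^2)$. In the time variable $\Lambda\ln\theta$, \eqref{eq:flow} is a gradient flow, and an Euler step of length $h_t$ along it has error $O(h_t^2)$. The gradient step is $(1-\xi h_t)$-Lipschitz. For $T\ge T_0$ we obtain
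\[
\E\|e_{t+1}\|^2\le(1-2\xi h_t+Ch_t^2)\,\E\|e_t\|^2+Ch_t^2\le e^{-\xi h_t}\,\E\|e_t\|^2+Ch_t^2 .
\]
Since $\Lambda\xi\ge2$ and $h_t\theta_{t+1}\le2\Lambda/I_n\lesssim M_n/T$, iteration gives
\begin{equation}\label{eq:noise}
\E\|\w_n^T-X(M_n)\|^2\lesssim\sum_th_t^2\,(\theta_{t+1}/M_n)^{\Lambda\xi}\lesssim T^{-1}.
\end{equation}
By \eqref{eq:expand} and \eqref{eq:cancel}, $\|\sum_nc_nX(M_n)-\w^*\|^2\lesssim M^{-2\alpha}\lesssim S^{-2\alpha}+T^{-1}$. The upper bound follows from \eqref{eq:noise} and $\mathcal E\le\frac\epsilon2\E\|\hat\w-\w^*\|^2$. Theorem \ref{th:lower} then gives \eqref{eq:law}.
\end{proof}

The risk gap of \cite{source} averages the risks of the modules. Taking $F_k$ as the test risk, it equals
\[
\Phi=\Phi^*+\frac1N\sum_n\big(\E F(\w_n^T)-F(\w^*)\big),\qquad \Phi^*=F(\w^*)-\sum_k\rho_k\min F_k ,
\]
where $\Phi^*$ does not depend on the policy.

\begin{corollary}
In a biased network, the minimax value of $\Phi-\Phi^*$ over planned policies is of order $T^{-1}+S^{-2\min\{r,2\}}$, for every fixed $N$.
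\end{corollary}
\begin{proof}
By convexity, $\Phi-\Phi^*$ is at least the excess risk of the uniform merge, so Theorem \ref{th:lower} applies with $q=0$. For the upper bound, run the training loop of Algorithm \ref{alg} with $\alpha=\min\{r,2\}$, $N_0=N$ and $Q=1$, and apply \eqref{eq:expand} and \eqref{eq:noise} to each module.
\end{proof}

\section{Numerical Results}
This section evaluates closed-form expressions, and no experiments on language models are reported. Table \ref{tab} specializes \eqref{eq:law} to the $N=4$ modules used in \cite{source}, with $r\ge8$ and $B=2$. Allowing one negative weight triples the exponent.

\begin{table}[ht]\centering
\caption{Optimal switching laws for four modules}\label{tab}
\begin{tabular}{cccc}\toprule
Negative weights & Switching error & Stages needed for $\mathcal E\asymp1/T$ & Weights \eqref{eq:weights} for $Q=2$\\\midrule
$0$ & $S^{-4}$ & $T^{1/4}$ & $1$\\
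$1$ & $S^{-12}$ & $T^{1/12}$ & $(1,-20,64)/45$\\
$\ge2$ & $S^{-16}$ & $T^{1/16}$ & $(-1,84,-1344,4096)/2835$\\\bottomrule
\end{tabular}
\end{table}

Next take two UEs with equal data volumes, $\lambda=(0.9,0.5)$, $F_1(w)=(w-2)^2/2$ and $F_2(w)=w^2/2$, so that $w^*=1$. If both stay on one module, then $\pi_1=27/38$ and the limiting bias is $8/19\approx0.42$. With singleton cohorts and $\Lambda=5$, integration of \eqref{eq:flow} gives
\[
X(M)-w^*=\frac{5}{8M^2}-\frac{25}{256M^4}-\frac{391}{256M^5}.
\]
Spending $28$ cycles on one module ($M=29$) leaves an error of $7.4\times10^{-4}$ in the mean trajectory. Now divide the same $28$ cycles between two modules, with $M_1=10$ and $M_2=20$. The uniform merge has error $3.9\times10^{-3}$, whereas the weights $(-1/3,4/3)$ give $6.9\times10^{-6}$.

\section{Conclusion}
We have determined how LoRA modules trade against switches under the update rule \eqref{eq:update}. With nonnegative ensemble weights, additional modules do not improve the order of the risk. With signed weights, each module adds four to the exponent of $S$ until the smoothness of the risks is exhausted. The results assume strong convexity, and the dependence of the constants on $K$ and $N$ has not been optimized. They do not cover a gNB that changes the update rule, for example by storing or reweighting gradients.

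\appendices
\section{Proof of Theorem \ref{th:lower}}
\subsection{Reduction to switched gradient flows}
A \emph{core} consists of functions $f_1,\dots,f_K$ and a point $v^0$ with two properties. The functions $f_k(v^0+\cdot)$ satisfy Assumptions \ref{as1} and \ref{as2} with $\xi$ replaced by a constant $\xi'>\xi$. The minimizer $v^*$ of $\sum_k\rho_kf_k$ satisfies $\|v^0-v^*\|\gtrsim1$. Write $f_G=\sum_k\pi_k(G)f_k$. A point is \emph{reachable} if it is the endpoint, at some time $\tau\ge0$, of
\begin{equation}\label{eq:switched}
\dot v=-\nabla f_{G(\tau)}(v),\qquad v(0)=v^0,
\end{equation}
where $G(\cdot)\in\mathcal G$ is piecewise constant with at most $S$ pieces. All these flows stay within distance $L/\xi$ of $v^0$.

\begin{lemma}\label{lem:reduce}
Suppose that a core satisfies $\|\sum_nc_n\bar v_n-v^*\|\ge\delta$ for all reachable $\bar v_1,\dots,\bar v_N$ and all permitted weights. Then there is a task on which \eqref{eq:planned} and \eqref{eq:online} hold with $S^{-2\alpha}$ replaced by $\delta^2$. The constants do not involve $B$, and the task is quadratic if the core is. For \eqref{eq:planned}, one additional dimension suffices.
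\end{lemma}
\begin{proof}
The idea is to append coordinates that record the sampling noise. Step sizes large enough to escape the flow then cause a comparable error in those coordinates.

Write $\w=(v-v^0,o)$ with $o\in\R^{d_0}$, and define
\[
F_k(\w)=f_k(v)+\tfrac\xi2\|o\|^2,\qquad \mathbf g_{n,k}^t=\nabla F_k(\w_n^t)+(0,\sigma\mathbf s_{n,k}^t).
\]
The $\mathbf s_{n,k}^t$ are independent and uniform on the $2d_0$ signed coordinate vectors. This is a task with minimizer $(v^*-v^0,0)$.

Fix a module and suppress its index. Let $\chi_t=\sum_ka_k^t\in\{0,1\}$ and $h_t=\eta^t\chi_t$, and set
\[
H_t=h_t\prod_{t<i<T}(1-\xi h_i),\qquad V_{t+1}=(1-\xi h_t)^2V_t+h_t^2,\qquad V_0=0,
\]
so that $V_T=\sum_tH_t^2$. Restoring the index, put $W=\sum_nc_n^2V_{n,T}$ and $\Delta=\|\hat\w-\w^*\|$. Note that $\mathcal E\ge\frac\xi2\E\Delta^2$ and $\sum_n|c_n|\sqrt{V_{n,T}}\le\sqrt{NW}$.

\emph{Step 1: Distance travelled.} When $\chi_t=1$, the iterate $v^t$ takes a gradient step on a convex combination of the $f_k$. Hence $\|v^{t+1}-v^0\|\le(1-\xi h_t)\|v^t-v^0\|+Lh_t$. It follows that $\|v^t-v^0\|\le L/\xi$ and $\|v^T-v^0\|\le L\sum_tH_t\le L\sqrt{TV_T}$. Since $\sum_nc_n=1$,
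\begin{equation}\label{eq:travel}
1\lesssim\|v^0-v^*\|\le\Delta+L\sqrt{NTW}.
\end{equation}

\emph{Step 2: Discretization.} Let $\tilde v^{t+1}=\tilde v^t-h_t\nabla f_{G^t}(\tilde v^t)$ with $\tilde v^0=v^0$, where nothing moves if $h_t=0$. Let $\bar v$ be the endpoint of \eqref{eq:switched} when round $t$ lasts for time $h_t$. This point is reachable on every sample path. The local Euler error is $O(h_t^2)$, and each step is Lipschitz with constant $1-\xi'h_t\le(1-\xi h_t)(1-(\xi'-\xi)h_t)$. Therefore
\[
\|\tilde v^T-\bar v\|\le C\sum_tH_t\,h_t\prod_{t<i<T}\big(1-(\xi'-\xi)h_i\big)\le\frac{C\sqrt{V_T}}{\xi'-\xi},
\]
where we used $H_t\le\sqrt{V_T}$ and a telescoping sum. With $e_t=v^t-\tilde v^t$, the hypothesis gives
\begin{equation}\label{eq:gap}
\delta\le\Delta+C\sqrt W+\sum_n|c_n|\,\|e_{n,T}\| .
\end{equation}

\emph{Step 3: The two noise terms.} We have $e_{t+1}=e_t'+h_t\zeta_t$ with $\zeta_t=\sum_k(\pi_k(G^t)-a_k^t)\nabla f_k(v^t)$. The vector $e_t'$ is determined by the past and $\chi_t$, and $\|e_t'\|\le(1-\xi h_t)\|e_t\|$. Given the past and $\chi_t=1$, the vector $\zeta_t$ has mean zero. By Step 1, $\|\zeta_t\|\le Z$ for a constant $Z$. The $o$-part of $\hat\w$ is exactly
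\begin{equation}\label{eq:o}
\hat o=-\sigma\sum_{n,t,k}c_nH_{n,t}\,a_{n,k}^t\,\mathbf s_{n,k}^t ,
\end{equation}
and $\sum_k(a_{n,k}^t)^2\ge1/K$ whenever $H_{n,t}\ne0$.

\emph{Step 4: Planned policies.} Here $h_t$ is independent of the past, so
\[
\E\|e_{t+1}\|^2\le\E(1-\xi h_t)^2\;\E\|e_t\|^2+Z^2\,\E h_t^2 .
\]
Comparison with the recursion for $\E V_t$ gives $\E\|e_T\|^2\le Z^2\,\E V_T$. Conditioning \eqref{eq:o} on the channel gives $\E\Delta^2\ge\E\|\hat o\|^2\ge\sigma^2\E W/K$, for any $d_0\ge1$. Squaring \eqref{eq:travel} and \eqref{eq:gap} and taking expectations now yields $\E\Delta^2\gtrsim T^{-1}+\delta^2$.

\emph{Step 5: Online policies.} Let $R_t=\|e_t\|^2/(Z^2V_t)$. If $V_t=0$, then $e_t=0$ and we set $R_t=0$. If $h_t=0$, then $R_{t+1}=R_t$. Otherwise put $\vartheta=h_t^2/V_{t+1}\in(0,1]$. Expanding $\|e_t'+h_t\zeta_t\|^2$ gives
\[
R_{t+1}\le(1-\vartheta)R_t+\vartheta+\Xi,\qquad|\Xi|\le2\sqrt{\vartheta R_t},
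\]
where $\Xi$ has mean zero given the past and $\chi_t$. Hoeffding's lemma \cite{hoeffding} states that a centered variable $U$ with $|U|\le u$ satisfies $\E e^U\le e^{u^2/2}$. The conditional mean of $e^{R_{t+1}/4}$ is therefore at most
\[
\exp\big(R_t/4+\vartheta(2-R_t)/8\big)\le e^{R_t/4}+1 .
\]
The last inequality is clear for $R_t\ge2$, and for $R_t<2$ its left side is at most $e^{1/2}<2$. Thus $\E e^{R_T/4}\le T+1$. By Markov's inequality, with probability at least $3/4$ all modules satisfy $R_T\le4\ln(4N(T+1))$.

Take $d_0=2(NKT)^2$. By a union bound over pairs, with probability at least $3/4$ all the vectors $\mathbf s_{n,k}^t$ lie on distinct axes. In that case \eqref{eq:o} gives $\Delta^2\ge\sigma^2W/K$, however the coefficients were chosen. Both events occur with probability at least $1/2$. On their intersection, \eqref{eq:travel} gives $1\lesssim\Delta\sqrt T$ and \eqref{eq:gap} gives $\delta\lesssim\Delta\sqrt{\ln(2T)}$. This proves the lemma.
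\end{proof}

\subsection{Two elementary estimates}
By \eqref{eq:biased}, no $\pi(G)$ is parallel to $\rho$. The space $\rho^\perp$ is not a finite union of proper subspaces, so there is $b\in\R^K$ with
\begin{equation}\label{eq:b}
\sum_k\rho_kb_k=0,\qquad u_G:=\sum_k\pi_k(G)b_k\ne0\quad\text{for all }G\in\mathcal G .
\end{equation}
We may scale $b$ down by any constant factor. Put $u_0=\min_G|u_G|$, and write $u(\tau)=u_{G(\tau)}$ along \eqref{eq:switched}. The next lemma quantifies, in terms of $S$, the quadratic drift known from control theory \cite{sussmann,beauchard}.

\begin{lemma}\label{lem:drift}
Let $x$ and $y$ be continuous functions that are $C^1$ on each piece of $u$.
\begin{itemize}
\item[(a)] If $|\dot x-u|\le u_0/2$ whenever $|x|\le\delta$, then the total time with $|x|\le\delta$ is at most $4S\delta/u_0$.
\item[(b)] If $|\dot x-u|\le C|x|$, $y(0)=y_0$ and $\dot y\ge-\mu y+\kappa_0x^2$, with positive constants $y_0,\mu,\kappa_0$, then $y(\tau)\gtrsim S^{-2}$ for all $\tau$.
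\end{itemize}
\end{lemma}
\begin{proof}
On one piece, $x$ moves through $[-\delta,\delta]$ in a fixed direction at speed at least $u_0/2$. It cannot re-enter against that direction, so it spends time at most $4\delta/u_0$ there. This proves (a).

For (b), we have $y(\tau)\ge e^{-\mu\tau}y_0+\kappa_0\int_0^\tau e^{-\mu(\tau-s)}x(s)^2ds$. The first term suffices if $\tau\le1$. Otherwise apply (a) with $\delta=\min\{u_0/(2C),u_0/8\}/S$. Then $|x|>\delta$ on at least half of $[\tau-1,\tau]$, and $y(\tau)\ge\kappa_0e^{-\mu}\delta^2/2$.
\end{proof}

The second estimate uses the polynomial argument familiar from Gaussian quadrature.

\begin{lemma}\label{lem:poly}
Let $0<\delta\le1$ and $y_1,\dots,y_N\in[\delta,C]$. If $\sum_nc_n=1$ and at most $q$ of the $c_n$ are negative, then $\max_{1\le j\le m}|\sum_nc_ny_n^j|\gtrsim\delta^m$.
\end{lemma}
\begin{proof}
If $m=N$, let $P(y)=\prod_n(y_n-y)$. Otherwise let
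\[
P(y)=\big(\min_ny_n-y\big)\prod_{n:\,c_n<0}(y_n-y)^2 .
\]
In both cases $P$ has degree at most $m$ and bounded coefficients, $P(0)\ge\delta^m$, and $c_nP(y_n)\le0$ for every $n$. Hence $\sum_nc_n(P(0)-P(y_n))\ge\delta^m$. The left side is a combination, with bounded coefficients, of the sums $\sum_nc_ny_n^j$ for $1\le j\le m$.
\end{proof}

\subsection{The case $r\ge2m$}
Let $\mu=(\xi+\epsilon)/2$ and $v=(x,y,z)\in\R\times\R\times\R^{m-1}$. For a small constant $\kappa>0$, define
\[
\phi(y)=(y^2,\dots,y^m),\qquad\psi(y)=\frac1{1+\kappa^2\|\phi'(y)\|^2},\qquad g(x,y)=\frac\mu2(x^2+y^2)-\kappa x^2y ,
\]
where $z$ and $\phi$ are absent if $m=1$. Put
\begin{equation}\label{eq:bent}
f^\circ(v)=g+\kappa\,\psi\,\partial_yg\,\big\langle\phi'(y),\,z-\kappa\phi(y)\big\rangle+\frac\mu2\|z-\kappa\phi(y)\|^2 .
\end{equation}
On the surface $\mathcal M=\{z=\kappa\phi(y)\}$, differentiation gives
\begin{equation}\label{eq:tangent}
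\nabla f^\circ=\big(\partial_xg,\ \psi\,\partial_yg,\ \kappa\,\psi\,\partial_yg\;\phi'(y)\big),
\end{equation}
which is tangent to $\mathcal M$ and vanishes at the origin.

Let $\Omega$ be a smooth compactly supported function that equals one on $\{\|v\|\le2+L/\xi\}$. Define
\[
f=\tfrac\mu2\|v\|^2+\Omega\cdot\big(f^\circ-\tfrac\mu2\|v\|^2\big),\qquad f_k=f-b_kx,\qquad v^0=(0,y_0,\kappa\phi(y_0)).
\]
The function $f^\circ$ is smooth in $(\kappa,v)$ and equals $\frac\mu2\|v\|^2$ at $\kappa=0$. So the derivatives of $f-\frac\mu2\|v\|^2$ up to order $r+1$ are uniformly $O(\kappa)$. For small constants $\kappa$, $y_0>0$ and $\|b\|$, we obtain a core with $\|v^0\|\le1$ and $v^*=0$.

Every flow \eqref{eq:switched} stays in the region where $f=f^\circ$. The $x$-direction is tangent to $\mathcal M$, so by \eqref{eq:tangent} the flow also stays on $\mathcal M$, where
\[
\dot x=u-\mu x+2\kappa xy,\qquad\dot y=\psi(y)\,(\kappa x^2-\mu y).
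\]
Thus $y$ remains positive and bounded, and $1\lesssim\psi\le1$. Lemma \ref{lem:drift}(b) shows that every reachable point has the form $(x,y,\kappa y^2,\dots,\kappa y^m)$ with $S^{-2}\lesssim y\le C$. Lemma \ref{lem:poly} gives $\|\sum_nc_n\bar v_n\|\gtrsim S^{-2m}$, with no bound on $\sum_n|c_n|$. Lemma \ref{lem:reduce} completes this case.

\subsection{The case $r<2m$}
Let $v=(x,y)\in\R^2$. Fix a smooth $\Psi$ supported in the open unit disc, with $\Psi(x,y)=y$ on the disc of radius $1/2$. For $\delta=\delta_0/S$ with $0<\delta_0\le1$, put
\[
f_k(v)=\tfrac\mu2\|v\|^2-\kappa\delta^{r+1}\Psi(v/\delta)-b_kx,\qquad v^0=(x_0,0).
\]
The derivatives of the middle term up to order $r+1$ are $O(\kappa)$, uniformly in $\delta$. For small constants $\kappa$, $x_0>0$ and $\|b\|$, this is a core with $v^*=(0,y^*)$, where $y^*=\kappa\delta^r/\mu$.

Along a flow, $|\dot x-u|\le C\delta$ whenever $|x|\le\delta$, so Lemma \ref{lem:drift}(a) applies if $\delta_0$ is small. Moreover, $\dot y=-\mu y+\kappa\delta^r(\partial_y\Psi)(v/\delta)$, and the last term vanishes for $|x|>\delta$. Every reachable point therefore satisfies $|y|\le C\kappa\delta^r\,S\delta\le C\delta_0y^*$. Choose the constant $\delta_0$ so that the last expression is at most $y^*/(2B)$. Then $\|\sum_nc_n\bar v_n-v^*\|\ge y^*/2\gtrsim S^{-r}$, and Lemma \ref{lem:reduce} completes the proof. \hfill$\square$

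\section{Proof of Theorem \ref{th:quad}}
We write the powers of a drifting coordinate as a linear system, which is Carleman linearization. We then approximate that system by gradient flows of quadratic risks.

Choose $\mu>\xi$ with $2m\mu<\epsilon$. For a signal $u(\tau)$ as in Appendix A and a small constant $y_0>0$, consider the auxiliary system
\[
\dot x=-\mu x+u,\qquad\dot y=-\mu y+ux,\qquad x(0)=y(0)=y_0 .
\]
Its solutions are bounded, and $\tilde y=y-x^2/2$ obeys $\dot{\tilde y}=-\mu\tilde y+\mu x^2/2$. Lemma \ref{lem:drift}(b) gives $\tilde y\gtrsim S^{-2}$.

Assign to the monomial $x^iy^j$ the level $i+2j$, and let $\mathbf p$ be the vector of all monomials of levels $1,\dots,2m$. Then
\[
\dot{\mathbf p}=-\Gamma\mathbf p+u\,(A\mathbf p+\mathbf e).
\]
Here $\Gamma$ is diagonal with entries $\mu(i+j)\in[\mu,2m\mu]$, and $\mathbf e$ is the unit vector of the monomial $x$. An entry of $A$ is nonzero only if its column is one level below its row. Each of $\tilde y,\dots,\tilde y^m$ is a fixed linear function of $\mathbf p$. By Lemma \ref{lem:poly}, the endpoints produced by any $N$ signals satisfy
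\begin{equation}\label{eq:mono}
\Big\|\sum_nc_n\mathbf p_n\Big\|\gtrsim S^{-2m}.
\end{equation}

For complex $|s|\le1$, let $\mathbf p^{(s)}$ solve the same initial value problem with $A+sA^\top$ in place of $A$. It is holomorphic in $s$. If $2\|A\|\max_k|b_k|\le\mu/2$, then $\|\mathbf p^{(s)}\|'\le-\frac\mu2\|\mathbf p^{(s)}\|+C$, so $\|\mathbf p^{(s)}\|\le C$ for all signals and times. Fix an integer $\ell\ge2m^2/\nu$, and let $0<\kappa\le1/(2\ell)$. By Cauchy's estimates, $\mathbf p^{(s)}$ is a polynomial of degree less than $\ell$ up to an error $O(|s|^\ell)$ on $|s|\le1/2$. Lagrange extrapolation to $s=0$ gives
\begin{equation}\label{eq:extr}
\mathbf p=\sum_{l=1}^\ell\varpi_l\,\mathbf p^{(l^2\kappa^2)}+O(\kappa^{2\ell}),
\end{equation}
with coefficients $\varpi_l$ that depend only on $\ell$.

Let $\Sigma_l$ be diagonal with entries $(l\kappa)^{i+2j-1}$. On vectors $v=(v_1,\dots,v_\ell)$, define
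\[
f_k(v)=\sum_{l=1}^\ell\Big[\tfrac12v_l^\top\Gamma v_l-b_k\big(l\kappa\,v_l^\top Av_l+\mathbf e^\top v_l\big)\Big],\qquad v_l^0=\Sigma_l\,\mathbf p(0).
\]
For small $\|b\|$ and $y_0$, this is a quadratic core, uniformly in $\kappa$, with $v^*=0$ and $\|v^0\|\ge y_0$. The level structure of $A$ gives
\[
\Sigma_l^{-1}\,l\kappa(A+A^\top)\,\Sigma_l=A+l^2\kappa^2A^\top,\qquad\Sigma_l^{-1}\mathbf e=\mathbf e .
\]
Hence the flow \eqref{eq:switched} is exactly $v_l=\Sigma_l\,\mathbf p^{(l^2\kappa^2)}$. Since $\|\Sigma_l^{-1}\|\le\kappa^{-2m}$, combining \eqref{eq:mono} and \eqref{eq:extr} shows that all reachable points satisfy
\[
S^{-2m}\lesssim\kappa^{-2m}\Big\|\sum_nc_n\bar v_n\Big\|+B\kappa^{2\ell}.
\]
Take $\kappa$ to be a small constant multiple of $S^{-m/\ell}$, so that the last term is absorbed into the left side. Then $\|\sum_nc_n\bar v_n\|\gtrsim S^{-2m-2m^2/\ell}\ge S^{-2m-\nu}$, and Lemma \ref{lem:reduce} proves the theorem. \hfill$\square$

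\end{document}
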